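# Inertia control and spurious solutions in quasi-Newton acceleration for equality-constrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A secant method applied to the optimality (KKT) system of a minimization problem may converge to a maximizer. We ask whether this is prevented by giving every quasi-Newton matrix the inertia that the KKT matrix has at a regular minimizer. With $n\ge1$ variables and $m\ge1$ constraints, no continuous secant formula preserves this inertia for all data unless $n=m=1$. We therefore study a periodically restarted symmetric rank-one (SR1) method that also restarts when an update is unsafe or would change the inertia. The data are Lipschitz, and each cycle must reduce the residual by a fixed factor.

Suppose that the restart matrices have exact constraint blocks, or that cycles have at most two steps. Then the successful starting points have density zero at every KKT point with too many negative eigenvalues. With small random perturbations, nonterminating convergence to such points has probability zero. The two-step limit is sharp: with three or more steps, $m\ge1$ and small safeguard constants, every nondegenerate non-minimizing KKT point attracts an open set of starting points, for an open set of restart matrices of correct inertia.

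**Key-words:** Optimality systems, SR1 method, inertia, constraint preconditioners, saddle points.

## 1 Introduction

Ferreira-Mendonça, Lopes and Martínez [2] accelerate an Augmented Lagrangian method by applying a periodically restarted SR1 method to the KKT system. The accelerator keeps control while the KKT residual decreases fast enough. This test cannot tell a minimizer from another stationary point, and [2] contains an example in which SR1, used alone, finds a maximizer.

The usual remedy in Newton-type codes is to correct the inertia of the KKT matrix [15]. For SR1, one additional inner product shows whether an update changes the inertia. So it is natural to ask: *if all the matrices have the inertia of a minimizer, can the accelerator still be attracted by another kind of stationary point?*

For a fixed matrix, a wrong inertia at the limit gives a linear instability. However, SR1 changes the matrix along the very directions that the iteration visits. The stable-manifold results on saddle avoidance [8, 11, 12] concern iteration maps that are prescribed in advance or eventually constant, and do not cover this situation. Hicken, Meng and Dener [5] meet the same difficulty in a multisecant method for KKT systems, and suggest regularization and a separate Lanczos check. The second-order guarantees in [4, 16] use Hessian information. Rank-two updates that preserve inertia were studied in [6]. We know of no earlier result that decides whether inertia control protects a secant method on the full KKT system.

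We show that the answer depends on the restart matrix and on the period $p$. Inertia control protects the method for every $p$ if the restart matrix is a constraint preconditioner [7], which requires no second derivatives. For general restart matrices it protects the method if $p\le2$, and can fail at every nondegenerate non-minimizer if $p\ge3$ and $m\ge1$. The main tool is an identity: up to second-order terms, the residual polynomial of an SR1 step is a characteristic polynomial of the current matrix, whatever the earlier step lengths were.

Section 2 presents the method and this identity. Sections 3 and 4 contain the positive and the negative results. Section 5 discusses their limits.

**Notation**

- $\|\cdot\|$ is the Euclidean norm and $N=n+m$.
- $\mathcal S$ is the set of symmetric $N\times N$ matrices with $n$ positive and $m$ negative eigenvalues.
- $\preceq$ is the positive semidefinite order.

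## 2 Restarted SR1 with inertia control

Consider the minimization of $f(z)$ subject to $h(z)=0$, where $z\in\mathbb R^n$ and $h(z)\in\mathbb R^m$. With $x=(z,\lambda)$, the KKT map and its Jacobian are

$$F(x)=\begin{pmatrix}\nabla f+J_h^T\lambda\\ h\end{pmatrix},\qquad J(x)=\begin{pmatrix}\nabla^2f+\sum_i\lambda_i\nabla^2h_i&J_h^T\\ J_h&0\end{pmatrix}.$$

A matrix $\left(\begin{smallmatrix}W&A^T\\A&0\end{smallmatrix}\right)$ is singular if $\operatorname{rank}A<m$. Otherwise its inertia is that of $W$ on $\ker A$, together with $m$ positive and $m$ negative eigenvalues [3]. Thus it belongs to $\mathcal S$ exactly when $\operatorname{rank}A=m$ and $W$ is positive definite on $\ker A$.

Let $-\mu(x)$ be the $(m+1)$-th smallest eigenvalue of $J(x)$. We call $x$ *spurious* if $\mu(x)>0$. At a KKT point where $J_h$ has rank $m$, this means that the second-order necessary condition fails.

One might hope for a formula that always stays in $\mathcal S$, so that no update has to be rejected. There is a topological obstruction.

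**Theorem 2.1.** *Let $n,m\ge1$. A continuous map $(B,s,y)\mapsto B_+\in\mathcal S$ with $B_+s=y$, defined for all $B\in\mathcal S$ and all nonzero $s,y$, exists if and only if $n=m=1$.*

*Proof.* If $n=m=1$, take the unique symmetric matrix of trace zero that maps $s$ to $y$.

Let $N\ge3$. Fixing $B$ and $s=e_1$ gives a continuous family $B(y)\in\mathcal S$ with $B(y)e_1=y$. Passing to $-B(-y)$ exchanges $n$ and $m$, so we may assume $n\ge2$. For $w$ in the closed unit ball of $\mathbb R^{N-1}$, put $y=(\sqrt{1-\|w\|^2},w)$, and let $E(w)$ be the positive spectral subspace of $B(y)$.

The vector $y$ is not orthogonal to $E(w)$, because $y^TB(y)^{-1}y=y_1\ge0$. Hence the spaces $E(w)\cap y^\perp$ form a vector bundle of rank $n-1\ge1$ over the ball. The ball is contractible, so there is a continuous nowhere-zero section $v(w)$.

If $v$ were a multiple of $e_1$, then $v^TB(y)v$ would be a multiple of $v^Ty=0$, which is impossible in $E(w)$. So the vector $\bar v(w)$ of the last $N-1$ components of $v$ never vanishes. By Brouwer's theorem, $w=\bar v(w)/\|\bar v(w)\|$ for some $w$. Then $y=(0,w)$ and $v^Ty=\|\bar v\|\ne0$, a contradiction. □

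Fix an integer $p\ge1$, constants $c_1,c_2,\sigma\in(0,1)$, and restart matrices $B(x)\in\mathcal S$.

**Algorithm 2.1 (one cycle).** Given $x_0$, set $H_0=B(x_0)^{-1}$ and $k=0$.

**Step 1.** Compute $d_k=-H_kF(x_k)$ and choose $\alpha_k\in(0,1]$. Set
$$s_k=\alpha_kd_k,\quad x_{k+1}=x_k+s_k,\quad y_k=F(x_{k+1})-F(x_k),\quad u_k=s_k-H_ky_k.$$

**Step 2.** End the cycle at $x_{k+1}$ unless $k+1<p$ and

$$|u_k^Ty_k|>c_1\|u_k\|\max\{\|u_k\|,\|y_k\|\},\tag{1}$$

$$\delta_k:=-\alpha_k\,\frac{u_k^TF(x_k)}{u_k^Ty_k}\ge c_2.\tag{2}$$

**Step 3.** Set $H_{k+1}=H_k+u_ku_k^T/(u_k^Ty_k)$, increase $k$, and go to Step 1.

A *run* is a sequence $X_0,X_1,\dots$ in which $X_{j+1}$ ends the cycle begun at $X_j$. It is *successful* if all its cycles satisfy

$$\|F(X_{j+1})\|\le\sigma\|F(X_j)\|.\tag{3}$$

Tests (1) and (3) come from [2], where a failure of (3) returns control to the Augmented Lagrangian. There, $\alpha_k$ is found by backtracking from $1$ until a condition of Li–Fukushima type [9] holds:

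$$\|F(x_k+\alpha d_k)\|\le(1-\alpha\gamma)\|F(x_k)\|+\eta_k,\qquad \gamma\in(0,1),\ \eta_k>0.\tag{4}$$

We have made three changes to that method. The restart matrix belongs to $\mathcal S$, test (2) is added, and a rejected update ends the cycle instead of being skipped.

**Assumption A.** On an open convex set $\Omega$, the maps $J$ and $B$ are Lipschitz, and $J$, $B$, $B^{-1}$ are bounded. The iterates considered lie in $\Omega$.

Up to Theorem 3.4, the constants $C$ and those in $O(\cdot)$ depend only on these bounds and Lipschitz constants, and on $N,p,c_1,c_2,\sigma$. They do not depend on the step lengths.

**Lemma 2.2.** *For each accepted update,*

$$\delta_k=\frac{\det H_{k+1}}{\det H_k},\qquad d_{k+1}=(1-\alpha_k)d_k+\delta_k\frac{u_k}{\alpha_k}.\tag{5}$$

*All the $H_k$ belong to $\mathcal S$. Under Assumption A, $H_k$ and $H_k^{-1}$ are $O(1)$.*

*Proof.* The determinant ratio equals
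$$1+\frac{u_k^TH_k^{-1}u_k}{u_k^Ty_k}=\frac{u_k^TH_k^{-1}s_k}{u_k^Ty_k}=\delta_k.$$
The second identity follows from $d_{k+1}=-H_{k+1}F(x_k)-s_k$. The determinant is affine on the segment from $H_k$ to $H_{k+1}$. Since $\delta_k>0$, it does not vanish there, so the inertia is constant. Finally, (1) gives $\|H_k\|\le\|H_0\|+k/c_1$, and (2) gives $|\det H_k|\ge c_2^k|\det H_0|$. □

### 2.1 The residual polynomial

For each matrix $H_k$ used in the cycle, define

$$P_k(t)=(1-t)^{k+1-N}\det\big(I-tH_kH_0^{-1}\big).$$

Write $H_kH_0^{-1}=I+UV^T$ with $U,V\in\mathbb R^{N\times k}$, and let $G=I_k+V^TU$. Sylvester's determinant identity gives

$$P_k(t)=(1-t)\det(I_k-tG)=(1-t)\prod_{i=1}^k(1-t\beta_i),\tag{6}$$

where each $\beta_i$ is $1$ or an eigenvalue of $H_kH_0^{-1}$. So $P_k$ is a polynomial with bounded coefficients, and $P_k(0)=1$.

The next theorem is analogous to the classical relation between conjugate gradient residuals and Ritz values [10].

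**Theorem 2.3.** *Under Assumption A, let $\varepsilon=\|F(x_0)\|$ and $J=J(x_0)$. Then*

$$g_{k+1}:=F(x_k)+y_k/\alpha_k=P_k(JH_0)F(x_0)+O(\varepsilon^2).\tag{7}$$

*Consequently $F(x_{k+1})=\Pi(JH_0)F(x_0)+O(\varepsilon^2)$, where $\Pi$ is a convex combination of $1,P_0,\dots,P_k$. The error terms vanish if $F$ is affine.*

*Proof.* Put $\bar y_i=y_i/\alpha_i$ and $\bar u_i=u_i/\alpha_i=d_i-H_i\bar y_i$. By Lemma 2.2, $\|d_i\|$ is comparable to $\|F(x_i)\|$, and $\|F(x_{i+1})\|\le C\|F(x_i)\|$. Hence

$$d_i=O(\varepsilon),\qquad \bar y_i=Jd_i+O(\varepsilon\|d_i\|),\qquad \|d_j\|\le C\|d_i\|\quad(i\le j).$$

For $i<k$, test (1) gives $\|\bar u_i\|\le\|\bar y_i\|/c_1$, and therefore $\|d_i\|\le C\|\bar y_i\|$.

We first show that old secant equations nearly persist, following Conn, Gould and Toint [1]. Fix $j<k$ and let $a_i=d_j-H_i\bar y_j$, so that $a_{j+1}=0$. For $j<i<k$, the symmetry of $J$ gives

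$$\bar u_i^T\bar y_j=(d_i^T\bar y_j-\bar y_i^Td_j)+\bar y_i^Ta_i=O(\varepsilon^2\|\bar y_i\|)+\bar y_i^Ta_i.$$

By (1), $\|a_{i+1}\|\le(1+1/c_1)\|a_i\|+O(\varepsilon^2)$. Thus

$$H_k\bar y_j=d_j+O(\varepsilon^2),\qquad (H_k^{-1}-J)d_j=O(\varepsilon^2)\qquad(j<k).\tag{8}$$

Say that a vector has *class $j$* if it is a combination of $d_0,\dots,d_j$ with bounded coefficients, plus $O(\varepsilon^2)$. For $j<k$, (2) and (5) show that $\bar u_j$ has class $j+1$. Moreover,

$$H_0\bar y_j=d_j-\bar u_j-\sum_{i<j}\frac{\bar u_i^T\bar y_j}{\bar u_i^T\bar y_i}\,\bar u_i,$$

and each fraction has modulus at most $\|\bar y_j\|/(c_1\|\bar y_i\|)=O(1)$. So $K=H_0J$ maps class $j$ into class $j+1$ for $j<k$, and $K^id_0$ has class $i$ for $i\le k$.

Let $\hat K=H_0H_k^{-1}$. By (8), $(\hat K-K)K^id_0=O(\varepsilon^2)$ for $i<k$. By induction,

$$\hat K^id_0=K^id_0+O(\varepsilon^2)\qquad(i\le k).\tag{9}$$

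We have $\hat KU=UG^{-1}$ and $I-\hat K=\hat KUV^T$. The Cayley–Hamilton theorem for $G^{-1}$, with (6), gives $P_k(\hat K)=0$. Thus $q(t)=(1-P_k(t))/t$ has degree at most $k$ and satisfies $q(\hat K)=\hat K^{-1}$. By (9),

$$H_kF(x_0)=-\hat K^{-1}d_0=q(K)H_0F(x_0)+O(\varepsilon^2).$$

Next, $g_{k+1}=(I-JH_k)F(x_k)+O(\varepsilon^2)$. By (8), $(I-JH_k)y_j=O(\varepsilon^2)$ for $j<k$, so we may replace $F(x_k)$ by $F(x_0)$ here. Since $I-Jq(K)H_0=P_k(JH_0)$, this proves (7).

The second assertion follows from $F(x_{k+1})=(1-\alpha_k)F(x_k)+\alpha_kg_{k+1}$. All the errors come from $\bar y_i-Jd_i$, which is zero for affine $F$. □

## 3 When inertia control is enough

**Assumption B.** Either $p\le2$, or the restart matrices have exact constraint blocks:

$$B(x)=\begin{pmatrix}W(x)&J_h(z)^T\\J_h(z)&0\end{pmatrix}.\tag{10}$$

For instance, $W$ may be a positive multiple of the identity or a shifted Hessian of the Lagrangian. Condition (10) is automatic when $m=0$.

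**Lemma 3.1.** *Under Assumptions A and B, $P_k(\theta)\ge1-O(\|F(x_0)\|)$, uniformly for $\theta$ in any fixed bounded subset of $(-\infty,0]$.*

*Proof.* By (5) and (6), $P_0=1-t$ and $P_1=(1-t)(1-\delta_0t)$. This settles the case $p\le2$.

Assume (10), and keep the notation of the last proof. Since $P_k(\theta)$ is bounded, we may suppose that $\varepsilon$ is small. Let $B_i=H_i^{-1}$ and $r_i=\bar y_i-B_id_i=-B_i\bar u_i$. The Sherman–Morrison formula and the two tests give

$$B_{i+1}=B_i-\frac{r_ir_i^T}{\delta_i\bar u_i^T\bar y_i},\qquad |\delta_i\bar u_i^T\bar y_i|\ge\frac{\|r_i\|\|d_i\|}{C}.$$

Let $R$ select the last $m$ rows. Then $R(B_0-J)=0$ and $Rr_i=R(J-B_i)d_i+O(\varepsilon\|d_i\|)$. By induction, $R(B_k-J)=O(\varepsilon)$.

Replace the last $m$ rows and columns of $B_k$ by those of $B_0$. Call the result $\tilde B$, and its leading block $\tilde W$. Then $\tilde B=B_k+O(\varepsilon)$, so $\tilde B\in\mathcal S$ by Lemma 2.2. Also $\operatorname{rank}(\tilde B-B_0)\le k$, because its only nonzero block is a submatrix of $B_k-B_0$.

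As in [7], the eigenvalues of $\tilde B^{-1}B_0$ are positive. Indeed, suppose that $B_0w=\beta\tilde Bw$, with $\beta\ne1$ and $w=(\xi,\omega)\ne0$ complex. The last rows give $J_h\xi=0$, and $\xi\neq0$ since $J_h$ has rank $m$. Therefore $\beta=\xi^*W\xi/\xi^*\tilde W\xi>0$.

Formula (6), applied with $\tilde B^{-1}$ in place of $H_k$, now gives a polynomial that is at least $1$ on $(-\infty,0]$. By the determinant formula, its value at $\theta$ differs from $P_k(\theta)$ by $O(\varepsilon)$. □

The main positive result says that, near a spurious point, one component of the residual cannot be removed.

**Theorem 3.2.** *Under Assumptions A and B, for each spurious $\bar x\in\Omega$ there is a unit vector $v$ with $\|J(\bar x)v\|\ge\mu(\bar x)/C$ such that every successful run $X_0,\dots,X_\ell$ satisfies*

$$\|F(X_\ell)\|\ge|v^TF(X_0)|-C\|F(X_0)\|\big(\|F(X_0)\|+\|X_0-\bar x\|\big).$$

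*Proof.* Write $\bar J=J(\bar x)$ and $\bar B=B(\bar x)$. The $(m+1)$-th smallest eigenvalue of $\bar J+t\bar B$ is negative for $0\le t<\mu(\bar x)/\|\bar B\|$ and positive for large $t$. Hence there is a unit vector $v$ with

$$\bar Jv=\theta\bar Bv,\qquad -\|\bar B^{-1}\bar J\|\le\theta\le-\mu(\bar x)/\|\bar B\|.$$

This gives the bound on $\|\bar Jv\|$, and $v^T\bar J\bar B^{-1}=\theta v^T$.

Consider a cycle from $X$ to $Y$. Apply Theorem 2.3, replace $J(X)B(X)^{-1}$ by $\bar J\bar B^{-1}$, and use Lemma 3.1. For some number $\pi\ge1$,

$$v^TF(Y)=\pi\,v^TF(X)+O\big(\|F(X)\|(\|F(X)\|+\|X-\bar x\|)\big).\tag{11}$$

In a successful run, $\sum_j\|F(X_j)\|\le\|F(X_0)\|/(1-\sigma)$, and so $X_j-X_0=O(\|F(X_0)\|)$. Taking absolute values in (11) and adding the errors proves the claim. □

**Corollary 3.3.** *Under Assumptions A and B, let $\bar x$ be spurious with $\|F(\bar x)\|\le\rho$, and let the ball of radius $\rho$ about $\bar x$ lie in $\Omega$. The points of this ball from which a successful run attains $\inf_j\|F(X_j)\|\le\mathrm{tol}$ lie in a subset of relative volume at most*

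$$\frac{C}{\mu(\bar x)}\left(\rho+\frac{\mathrm{tol}}{\rho}\right).$$

*Proof.* By Theorem 3.2 and Taylor's formula, these points satisfy
$$|v^TF(\bar x)+(\bar Jv)^T(X_0-\bar x)|\le\mathrm{tol}+C\rho^2.$$
This is a slab of width $2(\mathrm{tol}+C\rho^2)/\|\bar Jv\|$. □

Taking $\mathrm{tol}=0$ shows that the starting points of infinite successful runs have density zero at every spurious KKT point in $\Omega$. That point may be singular or nonisolated.

To obtain probability zero we add noise, as in the tradition of [13]. If $Y_j$ ends the cycle begun at $X_j$, put

$$X_{j+1}=Y_j+\|F(Y_j)\|^{3/2}\zeta_j,\tag{12}$$

where the $\zeta_j$ are independent and uniform in the unit ball. The step lengths may be any measurable functions of the past.

**Theorem 3.4.** *Suppose that Assumptions A and B hold and (12) is used. For every $X_0$, the following event has probability zero: the run is infinite and successful, $F(X_j)\neq0$ for all $j$, and $X_j$ converges to a spurious point of $\Omega$.*

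*Proof.* Fix $\mu_0>0$, and let $\mathcal E$ be this event with the further condition that $\mu>\mu_0$ at the limit. It suffices to prove $\Pr(\mathcal E)=0$.

Condition on the history $\mathcal F_j$ before $\zeta_j$ is drawn. Suppose that $Y_j\in\Omega$, $\mu(Y_j)>\mu_0$, and $\varepsilon=\|F(Y_j)\|$ is positive and small. Take the vector $v$ of Theorem 3.2 for $\bar x=Y_j$, with $v^TF(Y_j)\ge0$. Put $w=J(Y_j)v$, so that $\|w\|\ge\mu_0/C$.

On $\mathcal E$, the residuals at $X_{j+i}$ and $Y_{j+i}$ are $O(\sigma^i\varepsilon)$ for $i\ge1$, and these points are within $O(\varepsilon)$ of $Y_j$. So the errors in (11) add up to $O(\varepsilon^2)$. The perturbation at $Y_{j+i}$, $i\ge 0$, changes $v^TF$ by
$$\|F(Y_{j+i})\|^{3/2}\big(w^T\zeta_{j+i}+O(\varepsilon)\big).$$

Let $\mathcal G$ be the event that $w^T\zeta_j\ge\|w\|/2$ and $w^T\zeta_{j+i}\ge0$ for $1\le i<L$. Its conditional probability is a constant $c=c(N,L)>0$. Choose $L$ large and then $\varepsilon$ small, in terms of $\mu_0$ and the fixed constants, so that

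$$\varepsilon^{3/2}\big(\|w\|/2-C\sigma^{3L/2}\big)-C\varepsilon^2>0.$$

On $\mathcal E\cap\mathcal G$, induction shows that $v^TF(X_{j+i})$ is at least this number for all $i\ge1$, because the factors $\pi\ge1$ do not decrease a positive quantity. This contradicts (3). Thus $\Pr(\mathcal E\mid\mathcal F_j)\le1-c$.

On $\mathcal E$, our suppositions about $Y_j$ hold for all large $j$. By Lévy's zero-one law, however, $\Pr(\mathcal E\mid\mathcal F_j)\to1$ almost surely on $\mathcal E$. Hence $\Pr(\mathcal E)=0$. □

The last result of this section shows that the inertia test need not interfere at minimizers. Its hypothesis on $B$ holds, for example, for (10) with $W$ a large multiple of the identity.

**Theorem 3.5.** *Under Assumption A, let $x_*\in\Omega$ be a KKT point with $J_*=J(x_*)\in\mathcal S$ and $J_*\preceq B_*=B(x_*)$. If $c_2$ is small enough, then in cycles begun sufficiently near $x_*$, every update that passes (1) also passes (2). If $B_*=J_*$, this holds for every $c_2<1$, unit steps satisfy (4), and they give local Q-superlinear convergence.*

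*Proof.* By monotonicity of eigenvalues, the segment from $J_*$ to $B_*$ lies in $\mathcal S$. Differentiating the inverse along it gives $B_*^{-1}\preceq J_*^{-1}$. With $\varepsilon=\|x_0-x_*\|$, we claim that

$$B_*^{-1}-O(\varepsilon)I\preceq H_k\preceq J_*^{-1}+O(\varepsilon)I\tag{13}$$

is preserved by any update that passes (1). It clearly holds for $k=0$.

Let $\bar J$ be the mean Jacobian along the step, and let $E=\bar J^{-1}-H_k\succeq-O(\varepsilon)I$. Then $u_k=Ey_k$ and

$$\bar J^{-1}-H_{k+1}=Q^TEQ,\qquad Q=I-\frac{y_ku_k^T}{u_k^Ty_k},\qquad\|Q\|\le1+\frac1{c_1}.$$

This gives the upper bound. If $u_k^Ty_k>0$, then $H_{k+1}\succeq H_k$. Otherwise $c_1\|u_k\|\|y_k\|\le-y_k^TEy_k\le O(\varepsilon)\|y_k\|^2$, and the correction is $O(\varepsilon)$. This gives the lower bound.

By (13), each ordered eigenvalue of $H_k$ and of the trial matrix $H_{k+1}$ lies in a fixed compact interval that excludes $0$. So $\delta_k$ is bounded below by a positive constant. If $B_*=J_*$, then $H_k=J_*^{-1}+O(\varepsilon)$. Hence $\delta_k=1+O(\varepsilon)$, and each unit step multiplies the error by $O(\varepsilon)$. □

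## 4 When inertia control is not enough

For affine $F$ with Jacobian $J$, put $M_k=H_k^{-1}-J$. The direct form of SR1 gives

$$g_{k+1}=-M_kd_k,\qquad M_{k+1}=M_k-\frac{M_kd_kd_k^TM_k}{d_k^TM_kd_k},\qquad d_k=-H_kF(x_0)-\sum_{j<k}s_j,\tag{14}$$

and $M_kd_j=0$ for $j<k$. By the Sherman–Morrison formula, $u_k^Ty_k\ne0$ whenever $d_k^TM_kd_k\ne0$ and $J+M_{k+1}$ is nonsingular.

### 4.1 An example

Let $f(z)=-(7z_1^2+4z_2^2)/2$ and $h(z)=z_1$. The origin is the constrained maximizer. Take

$$B=J+\operatorname{diag}(6,6,-\tfrac12)\in\mathcal S.$$

This is the matrix of the proximal method of multipliers [14] with penalty parameter $2$. It also has the form of the primal-dual correction in [15].

Write $x_0=x^++x^-$, with $x^+\in\operatorname{span}\{(1,0,3),(0,1,0)\}$ and $x^-\in\operatorname{span}\{(1,0,4)\}$. Then $Jx^+=-2Bx^+$ and $Jx^-=-Bx^-$. The numbers $q_\pm=\pm(x^\pm)^TBx^\pm$ are positive when $x^\pm\neq0$. Since $d_0=2x^++x^-$, formulas (5) and (14) give

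$$\delta_0=\frac{q_--6q_+}{12q_+-q_-}.$$

Consider the open cone $8q_+<q_-<10q_+$. There $\delta_0>0$. The iteration takes place in the plane spanned by $x^+$ and $x^-$, on which $M_1$ has rank one and kernel spanned by $d_0$. By (5), $d_1$ is not parallel to $d_0$. So $M_2$ vanishes on this plane, $\delta_0\delta_1=1/2$, and $x_2+d_2=0$.

Thus, for $p\ge3$ and small $c_1,c_2$, an open cone of starting points reaches the maximizer in three steps under (4), using only matrices in $\mathcal S$. If the entry $-\frac12$ is replaced by $0$, then (10) holds. In that case (11) is exact with $v=e_2$, so convergence is possible only from the plane $z_2=0$.

### 4.2 The general case

The example has a double eigenvalue, but the failure does not depend on that coincidence.

**Theorem 4.1.** *Let $m\ge1$, $p\ge3$ and $\sigma\in(0,1)$. Let $x_*$ be a spurious KKT point with $J(x_*)$ nonsingular and $J$ Lipschitz near $x_*$. Use either unit steps or the line search (4). Then there are a nonempty open set $\mathcal B\subset\mathcal S$, a number $c>0$, and an open set $\mathcal U$ of positive density at $x_*$ with the following property.*

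*If $B(x)\equiv B\in\mathcal B$ and $c_1,c_2\le c$, every run from $\mathcal U$ is successful and converges to $x_*$ without reaching it. The same holds with the perturbations (12), for all values of the $\zeta_j$.*

*Proof.* **A three-dimensional model.** For a large parameter $b$, let

$$D=\operatorname{diag}(1,-1,1),\qquad J_b=\begin{pmatrix}-1&-2&0\\-2&b-3&-2\\0&-2&-1\end{pmatrix}.$$

Apply (14) with Jacobian $J_b$, restart matrix $D$ and initial residual $e_1$. We find $d_0=-e_1$, $d_1=(\alpha_0-3,2,0)$, and

$$M_1=\begin{pmatrix}0&0&0\\0&-b&2\\0&2&2\end{pmatrix},\qquad M_2=\operatorname{diag}(0,0,2+4/b),\qquad M_3=0.$$

The third component of $d_2$ is $4b/(b^2+b+4)$. The three denominators $d_k^TM_kd_k$ are nonzero and independent of $\alpha_0,\alpha_1$. For $k=0,1,2,3$, the determinants of $J_b+M_k$ are

$$-1,\qquad-1,\qquad-(b+1+4/b),\qquad b+5.$$

Hence $\delta_0,\delta_1>0>\delta_2$. For small $c_1,c_2$, the cycle therefore has exactly three steps for every $p\ge3$. Moreover,

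$$g_1=(2,2,0),\quad g_2=(0,2b,-4),\quad g_3=-\tau e_3,\qquad\tau=\frac{8(b+2)}{b^2+b+4}.$$

Exchanging coordinates $1$ and $3$ shows that the initial residual $e_3$ leads to $-\tau e_1$, with the same polynomial $P_2$.

The roots of $P_2$ are the eigenvalues of $D(J_b+M_2)$. One of them is $1$. The other two have sum $2-b+4/b$ and product $b+1+4/b$, so they are real and negative for large $b$. Let $\theta$ be one of them.

**Embedding.** The matrix $J(x_*)$ has $m+\nu$ negative and $n-\nu\ge m$ positive eigenvalues, with $\nu\ge1$. Fix $S$ such that

$$S^TJ(x_*)S=(-D)\oplus(-I_{\nu-1})\oplus J',$$

where $J'$ has $n-\nu-1$ positive and $m-1$ negative eigenvalues. We have $J_b=L^T(-D)L$ for
$$L\xi=(\xi_1+2\xi_2,\ \sqrt{b+5}\,\xi_2,\ \xi_3+2\xi_2).$$

Put $T=S(L\oplus I)$, and use the variable $T^{-1}(x-x_*)$ and the residual $T^TF$. The SR1 formulas are invariant under this change, as are $u_k^Ty_k$ and $\delta_k$. In the new coordinates choose

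$$B=D\oplus|\theta|^{-1}I_{\nu-1}\oplus J'\in\mathcal S.$$

Write $J$ for the transformed Jacobian at $x_*$. Then $JB^{-1}=J_bD\oplus\theta I\oplus I$. Let $V$ be the span of the first three coordinates and $V'$ the span of the others. Both are invariant under $JB^{-1}$, and $P_2(JB^{-1})$ vanishes on $V'$.

**The tests (3) and (4).** These use the original norm $\|g\|_o=\|T^{-T}g\|$. The map $L^{-T}$ fixes the first and third components, and is bounded as $b\to\infty$. So there is $\kappa$, independent of $b$, such that

$$\kappa^{-1}\le\|e_1\|_o,\|e_3\|_o\le\kappa,\qquad\|g\|_o\ge\kappa^{-1}|g^{(1)}-g^{(3)}/4|,$$

and likewise with the indices $1$ and $3$ exchanged.

The functional $g^{(1)}-g^{(3)}/4$ takes the values $1,2,1$ at $e_1,g_1,g_2$. The residual at $x_2$ is a convex combination of these vectors, so its original norm is at least $1/\kappa$. On the other hand, $\|g_3\|_o\le\kappa\tau$. Fix $b$ so large that $\kappa^2\tau<\min\{\sigma,1-\gamma\}$. Then the unit third step satisfies (4) strictly, even with $\eta_k=0$, and (3) holds strictly. The same is true from $e_3$.

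**The cycle map.** For the affine problem and an initial residual $g$ near the axis of $e_1$ or $e_3$, the cycle with $\alpha_2=1$ produces

$$\Psi(g)=(I-JH_2)g=P_{2,g}(JB^{-1})g,$$

where $P_{2,g}$ is the polynomial of that cycle. By (14), $\Psi$ does not depend on $\alpha_0,\alpha_1$. It is smooth, and $\Psi(ag)=a\Psi(g)$ for $a\ne0$.

Let $\mathcal C$ be the union of narrow double cones about the two axes. By continuity, for $g=g_V+g_{V'}\in\mathcal C$,

$$\Psi(g)_V=\Psi(g_V)+O(\|g_{V'}\|),\qquad\|\Psi(g)_V\|\ge\frac\tau2\|g_V\|,\qquad\|\Psi(g)_{V'}\|\le\frac\tau8\|g_{V'}\|.\tag{15}$$

We also have

$$\Psi(\Psi(g))\parallel g\qquad\text{for }g\in\mathcal C\cap V.\tag{16}$$

Indeed, $g'=\Psi(g)=-M_2d_2$ is orthogonal to $d_0$ and $d_1$. By (5), these span the same plane as $H_0g$ and $H_0JH_0g$. By symmetry of $H_0$ and $J$, both $w=g$ and $w=\Psi(g')$ solve
$$w^TH_0g'=w^TH_0JH_0g'=0.$$
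These equations define a line in $V$ when $g'$ is $e_1$ or $e_3$, and hence for nearby directions. This proves (16).

Now consider the nonlinear problem, with small initial residual $g\in\mathcal C$. The quantities $H_k$, $\delta_k$, $d_k/\|g\|$ and $y_k/(\alpha_k\|g\|)$ are smooth functions of $g/\|g\|$, of $(\alpha_0,\alpha_1)\in[0,1]^2$, and of the mean Jacobians along the three steps. These mean Jacobians are $J+O(\|g\|)$.

By compactness, for narrow $\mathcal C$ and small $\|g\|,c_1,c_2$, the first two updates are accepted and the unit third step satisfies (4). The cycle ends there and satisfies (3). Its final residual is $\Psi(g)+O(\|g\|^2)$.

**Stability.** Let $\varphi_j$ be the residual at $X_j$, and put $\omega_j=\|(\varphi_j)_{V'}\|/\|(\varphi_j)_V\|$. As long as the residuals remain in $\mathcal C$, they are nonzero and decrease geometrically, and (15) gives

$$\omega_{j+1}\le\omega_j/2+O(\|\varphi_j\|).$$

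By (15) and (16), the angle between the lines through $(\varphi_j)_V$ and $(\varphi_{j+2})_V$ is $O(\omega_j+\omega_{j+1}+\|\varphi_j\|)$. These angles add up to $O(\omega_0+\|\varphi_0\|)$.

Suppose that $\varphi_0$ is small and lies in a sufficiently narrow cone about $e_1$. Then $\varphi_1$ is close to the axis of $e_3$, and by induction all the residuals remain in $\mathcal C$. Since $F$ is a local diffeomorphism at $x_*$, the corresponding starting points form the required set $\mathcal U$. With (12), the relative errors $O(\|\varphi_j\|)$ become $O(\|\varphi_j\|^{1/2})$, which are still summable with small sum.

Finally, $e_1$ is a cyclic vector for $J_bD$ and $P_2(J_bD)^2e_1=\tau^2e_1$. So $P_2(J_bD)^2=\tau^2I$, and the spectra of $JB^{-1}$ on $V$ and $V'$ are disjoint. The two invariant subspaces therefore persist, continuously, under small changes of $B$. All the inequalities above hold with a margin, and the proof of (16) is unchanged. The argument thus applies uniformly on a neighborhood $\mathcal B$ of $B$. □

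For $p=3$ no update is rejected in this construction. In that case the failure does not depend on whether rejected updates are skipped or cause a restart.

## 5 Final remarks

Formula (6) explains both halves of the answer. Inertia control keeps the product of the numbers $\beta_i$ positive. After one update, or with exact constraint blocks, this makes each $\beta_i$ positive, up to the nonlinear error. With a general indefinite restart matrix, two of them can become negative together. The residual polynomial can then remove the components that would reveal negative curvature.

Our results are theoretical, and we report no numerical experiments. The constants in Section 3 may grow quickly with $p$, and Theorem 3.4 does not exclude landing exactly on a spurious point. We have not determined whether density zero in Corollary 3.3 can be improved to measure zero without perturbations. Nor have we determined whether Theorem 3.2 remains true when rejected updates are skipped.

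## References

[1] A. R. Conn, N. I. M. Gould and Ph. L. Toint, "Convergence of quasi-Newton matrices generated by the symmetric rank one update", *Mathematical Programming*, vol. 50, pp. 177–195, 1991.

[2] L. Ferreira-Mendonça, V. L. R. Lopes and J. M. Martínez, "Quasi-Newton acceleration for equality-constrained minimization", *Computational Optimization and Applications*, vol. 40, 2008.

[3] N. I. M. Gould, "On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem", *Mathematical Programming*, vol. 32, pp. 90–99, 1985.

[4] F. Goyens, A. Eftekhari and N. Boumal, "Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian", arXiv:2204.01448.

[5] J. E. Hicken, P. Meng and A. Dener, "Error-tolerant multisecant method for nonlinearly constrained optimization", arXiv:1709.06985.

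[6] "Inertia-preserving secant updates", *Journal of Optimization Theory and Applications*, 1989 (cited from memory, by title only).

[7] C. Keller, N. I. M. Gould and A. J. Wathen, "Constraint preconditioning for indefinite linear systems", *SIAM Journal on Matrix Analysis and Applications*, vol. 21, pp. 1300–1317, 2000.

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points", *Mathematical Programming*, vol. 176, pp. 311–337, 2019.

[9] D.-H. Li and M. Fukushima, "A derivative-free line search and global convergence of Broyden-like method for nonlinear equations", *Optimization Methods and Software*, vol. 13, pp. 181–201, 2000.

[10] J. Liesen and Z. Strakoš, *Krylov Subspace Methods: Principles and Analysis*, Oxford University Press, 2013.

[11] A.-A. Muşat and N. Boumal, "Gradient descent avoids strict saddles with a simple line-search method too", arXiv:2507.13804.

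[12] A.-A. Muşat and N. Boumal, "A non-autonomous center-stable set theorem for saddle avoidance in optimization", arXiv:2603.02782.

[13] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations", *Annals of Probability*, vol. 18, pp. 698–712, 1990.

[14] R. T. Rockafellar, "Augmented Lagrangians and applications of the proximal point algorithm in convex programming", *Mathematics of Operations Research*, vol. 1, pp. 97–116, 1976.

[15] A. Wächter and L. T. Biegler, "On the implementation of an interior-point filter line-search algorithm for large-scale nonlinear programming", *Mathematical Programming*, vol. 106, pp. 25–57, 2006.

[16] H. Zeng, Y. Liu, W. Ouyang and A. Milzarek, "A MINRES-based linesearch algorithm for nonconvex optimization with non-positive curvature detection", arXiv:2601.01575.
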